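# Optimal error estimates for re-solving the stochastic parabolic optimal control problem with integral state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control of the heat equation with additive scalar noise under a bound on the expected space-time integral of the state. We determine what happens when this problem is solved anew at every time step with the remaining budget. The data are deterministic and regular, and the noise coefficient has nonzero spatial mean at the final time. The continuous closed loop has finite cost and obeys the bound on almost every path. As $t\to T$, its multiplier is positive with probability of order $(T-t)^\nu$, where $\nu=3\lambda\approx0.518$ and $\lambda\Gamma(\frac12-\lambda)^2=\Gamma(1-\lambda)^2$. For the implicit Euler and linear finite element scheme with $h^2\lesssim\tau$, the strong order at the time nodes is exactly $\nu/2\approx0.259$ for the control, in the discrete $L^2$ norm, and $(1+\nu)/2\approx0.759$ for the state. Polynomial grading of the time mesh, with $h^2$ at most a multiple of the smallest step, raises these orders to $3/4$ and $1$. No method based on the Brownian increments of the same meshes has a higher order.

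**Keywords:** stochastic parabolic optimal control, integral state constraint, re-solving, strong error estimate, lower error bound

**MSC Classification:** 49M25, 60H35, 65M60, 93E20

## 1 Introduction

Fix $T,\alpha>0$, $\delta\in\mathbb R$, a scalar Brownian motion $W$ with augmented filtration $\mathbb F$, and a bounded convex polyhedral domain $\mathcal D\subset\mathbb R^d$, $d\le3$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathcal D)$, and $A=-\Delta$ for the Dirichlet Laplacian. Wang, Shen and Liu [1] study the problem of minimizing, over square integrable adapted controls,

$$\frac12\,\mathbb E\int_0^T\big(\|X-X_d\|^2+\alpha\|U\|^2\big)dt\tag{1}$$

subject to

$$dX=(-AX+U)\,dt+\sigma\,dW,\qquad X(0)=X_{\rm in},\qquad \mathbb E\int_0^T(1,X)\,dt\le\delta.\tag{2}$$

The following assumption is in force throughout.

**(A)** The data are deterministic and $X_{\rm in}\in\operatorname{dom}A$. The functions $X_d,\sigma:[0,T]\to L^2(\mathcal D)$ are Lipschitz, $\|A\sigma(t)\|$ is bounded, and $\bar\sigma:=(1,\sigma(T))\ne0$.

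For the implicit Euler and linear finite element scheme, [1] gives strong error estimates of order $\tau+h^2$, continuing the analysis of the unconstrained problem in [2]. However, the constraint in (2) restricts only an average. If the multiplier is positive, the optimal state exceeds the budget $\delta$ with probability $1/2$ (Remark 1), and a controller who observes the state can see this coming. The usual response, as in model predictive control, is to solve the problem again at each time step, from the observed state and with the remaining budget, and to apply only the first control. What does this closed loop converge to, and does the order $\tau+h^2$ survive?

Expectation constraints are known to be time inconsistent [3]. In portfolio selection, Pedersen and Peskir [4] found that continual re-optimization can enforce such a constraint pathwise. Chen and Zhou [5] defined the re-optimizing policy as a limit over time partitions and identified it by weak $L^2$ convergence. In revenue management, Jasin [6] and Wang and Wang [7] bounded the revenue lost by re-solving. Their results exclude the borderline between a binding and a slack budget, and it is near this borderline that our orders are decided. Time discretization of backward equations with singular terminal values is studied in [8]. We know of no earlier strong error estimate for the closed loop considered here.

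The answer involves the root $\lambda\in(0,\frac12)$ of

$$\lambda\,\Gamma(\tfrac12-\lambda)^2=\Gamma(1-\lambda)^2,\qquad \lambda\approx0.1727,\qquad \nu:=3\lambda\approx0.518.\tag{3}$$

Take $t_n=T-T(1-n/N)^\beta$ with $\beta\ge1$, and let $h^2$ be at most a multiple of the smallest step. The exact orders in $1/N$, for the nodal errors (26), are as follows.

| Time mesh | Control | State |
|---|---|---|
| uniform, $\beta=1$ | $\nu/2\approx0.259$ | $(1+\nu)/2\approx0.759$ |
| graded, $\beta>3/(2\nu)\approx2.895$ | $3/4$ | $1$ |

These orders are the same for all data satisfying (A), even if the constraint is slack at time zero. The lower bounds apply to every method that uses the same Brownian increments. The ceiling $3/4$ comes from the continuous closed loop, whose control depends on $\delta$ with Hölder exponent exactly $3/4$.

Several of our tools come from other settings. Exponents given by parabolic cylinder functions occur in Breiman's work on square root boundaries [9]. The use of a critical moment to study two nearby solutions follows Baxendale and Stroock [10]. Grading towards a terminal singularity is familiar for backward equations [11]. Lower bounds for methods based on increments go back to Clark and Cameron [12], and we prove ours by coupling the noise, as in [13].

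Section 2 analyzes the continuous closed loop. Section 3 gives the scheme and its error estimates, Section 4 proves that they are optimal, and Section 5 concludes.

## 2 Optimality condition and the continuous closed loop

We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, $r=T-t$, $x^\pm=\max(\pm x,0)$, and $\|\cdot\|_2$ for the root mean square norm of a real or $L^2(\mathcal D)$-valued random variable. The constants $c,C>0$ do not depend on $N$ or $h$, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.1 Reduction to a scalar equation

Let $P(t)=p(t,A)$, where $\partial_tp=2xp+p^2/\alpha-1$ and $p(T,x)=0$. For $x\ge0$ we have $0\le p\le r$ and $|\partial_tp|\le1$. Put

$$\mathcal E(t,s)=e^{-(t-s)A-\alpha^{-1}\int_s^tP},\qquad m(t)=\int_t^T\mathcal E(s,t)1\,ds,\qquad \phi(t)=-\int_t^T\mathcal E(s,t)X_d(s)\,ds.$$

Integration by parts shows that $Am$ and $A\phi$ are bounded. Since $m'=(A+P/\alpha)m-1$ and $\phi'=(A+P/\alpha)\phi+X_d$, both functions are Lipschitz. Define

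$$a=\frac{\|m\|^2}{\alpha},\qquad b=(m,\sigma),\qquad \kappa(t)=\int_t^Ta\,ds,\qquad v(t)=\int_t^Tb^2ds,\qquad g=\frac a\kappa,$$

and, for any control,

$$S(t)=\int_0^t(1,X)\,ds+(m(t),X(t))-\frac1\alpha\int_t^T(m,\phi)\,ds-\delta .$$

**Lemma 1.** *Let the control be given up to time $t<T$. The conditional cost on $[t,T]$, subject to $\mathbb E_t\int_0^T(1,X)\,ds\le\delta$, has the unique minimizer*

$$U(s)=-\alpha^{-1}\big(P(s)X(s)+\phi(s)+\mu\,m(s)\big),\qquad \mu=S(t)^+/\kappa(t).$$

*Proof.* Put $V=U+\alpha^{-1}(PX+\phi)$. The map $U\mapsto V$ is affine and continuous, with continuous inverse. By the usual completion of squares, the conditional cost is $\frac\alpha2\mathbb E_t\int_t^T\|V\|^2ds$ plus a term independent of the future control. Itô's formula gives $dS=(m,V)\,ds+b\,dW$, and $S(T)=\int_0^T(1,X)\,ds-\delta$. The constraint therefore reads $S(t)+\mathbb E_t\int_t^T(m,V)\,ds\le0$. By the Cauchy–Schwarz inequality, the minimizer is $V=-\mu m/\alpha$. ∎

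**Remark 1.** If the problem is solved only at $t=0$ and $\mu>0$, then $S(T)=\int_0^Tb\,dW$. This is positive with probability $1/2$.

The *continuous closed loop* uses at each instant the multiplier computed at that instant:

$$U=-\alpha^{-1}(PX+\phi+\mu m),\qquad \mu=S^+/\kappa,\qquad dS=-gS^+dt+b\,dW.\tag{4}$$

This system has a unique solution on $[0,T)$. With $X^\circ$ the unconstrained optimal state,

$$X(t)=X^\circ(t)-\alpha^{-1}\int_0^t\mathcal E(t,s)m(s)\mu(s)\,ds.\tag{5}$$

Since $1\in H^{1/4}(\mathcal D)=\operatorname{dom}A^{1/8}$, we have $\|m/r-1\|\le Cr^{1/8}$. Hence, up to factors $1+O(r^{1/8})$,

$$a\sim\frac{|\mathcal D|r^2}{\alpha},\qquad \kappa\sim\frac{|\mathcal D|r^3}{3\alpha},\qquad b\sim\bar\sigma r,\qquad v\sim\frac{\bar\sigma^2r^3}{3},\qquad q:=\frac{gv}{b^2}\sim1.\tag{6}$$

Fix $t_*$ such that $b\neq0$ and $|q-1|\le\frac14$ on $[t_*,T)$. Put $\xi(t)=S(t)/\sqrt{v(t)}$. For $t\ge t_*$ we use the clock $\theta(t)=\log(v(t_*)/v(t))$ and write $\xi_\theta$ for $\xi(t)$. Then $e^{-\theta}\asymp r^3$, $d\theta\asymp dt/r$, and for a Brownian motion $B$,

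$$d\xi_\theta=\big(\tfrac12\xi_\theta-q\,\xi_\theta^+\big)d\theta+dB_\theta,\qquad \int_0^\infty|q-1|\,d\theta<\infty.\tag{7}$$

For $q=1$ the generator is $\mathcal L=\frac12\partial_x^2-\frac12|x|\partial_x$.

### 2.2 The decay exponent

The function $\sqrt\lambda\,\Gamma(\frac12-\lambda)/\Gamma(1-\lambda)=\sqrt{\lambda/\pi}\,\mathrm B(\frac12-\lambda,\frac12)$ increases from $0$ on $(0,\frac12)$. It exceeds $1$ at $\frac14$, because $\mathrm B(\frac14,\frac12)>4$. So (3) has exactly one root in $(0,\frac12)$, and $\lambda<\frac14$.

**Lemma 2.** *There are positive functions $\psi\in C^2(\mathbb R)$ and $\chi\in C^1(\mathbb R)$, smooth off the origin, such that*

$$\mathcal L\psi=-\lambda\psi,\qquad \mathcal L\chi=\tfrac34\operatorname{sgn}(x)\chi\quad(x\ne0).$$

*For $x\ge0$ they satisfy $\psi\asymp(1+x)^{2\lambda}$, $\chi\asymp(1+x)^{-3/2}$, $x|\psi'|\le C\psi$ and $x|\chi'|\le C\chi$. For $x\le0$, the functions $\psi,|\psi'|,\chi$ are at most $C(1+|x|)e^{-x^2/2}$. Finally, $\chi$ decreases on $[-y_*,\infty)$ for some $y_*\in(0,1]$.*

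*Proof.* For $s>-1$ and $x\ge0$, let

$$G_s(x)=c_s\int_0^\infty u^s(u+x)e^{-u^2/2-xu}du,$$

with $c_s$ chosen so that $G_s(0)=1$. Integration by parts gives $G_s'=-sc_s\int_0^\infty u^se^{-u^2/2-xu}du$. Consequently $G_s''-xG_s'=sG_s$, $G_s\asymp(1+x)^{-s}$, $|G_s'|\le C(1+x)^{-s-1}$, and

$$\rho(s):=-G_s'(0)=\frac{s\,\Gamma(\frac{s+1}2)}{\sqrt2\,\Gamma(\frac s2+1)}.$$

On $x>0$, $G_s$ is an eigenfunction of $\mathcal L$ with eigenvalue $s/2$. On $x<0$, $\check G_s(x)=e^{-x^2/2}G_s(-x)$ is an eigenfunction with eigenvalue $(s-1)/2$, and $\check G_s'(0)=\rho(s)$.

Define $\psi$ by joining $\check G_{1-2\lambda}$ to $G_{-2\lambda}$, and $\chi$ by joining $\check G_{-1/2}$ to $G_{3/2}$. The derivatives of $\psi$ match at $0$ if $\rho(1-2\lambda)=-\rho(-2\lambda)$, which is (3). Those of $\chi$ match because

$$\rho(\tfrac32)=\frac{\Gamma(1/4)}{2\sqrt2\,\Gamma(3/4)}=-\rho(-\tfrac12).$$

The remaining assertions follow from the bounds on $G_s$ and from $G_{3/2}'<0$. ∎

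We also use the increasing weight $w(x)=x+\sqrt{1+x^2}$. It satisfies $w(x)\ge1+x$ for $x\ge0$, and $w(x)\asymp(1+|x|)^{-1}$ for $x\le0$.

**Lemma 3.** *Let $l\in\{2,4\}$. A solution of (7) started from $x$ at time $\theta_0\ge0$ satisfies*

$$\mathbb Ew^l(\xi_\theta)\le Ce^{-\lambda(\theta-\theta_0)}w^l(x).\tag{8}$$

*For the closed loop and every $L\ge1$, there are $L'$ and $c>0$ such that*

$$\mathbb P(L\le\xi_\theta\le L')\ge ce^{-\lambda\theta},\qquad\theta\ge1.\tag{9}$$

*Proof.* The generator of (7) is $\mathcal L_q=\mathcal L-(q-1)x^+\partial_x$, and $|\mathcal L_q\psi+\lambda\psi|\le C|q-1|\psi$. By Itô's formula,

$$\Big|\log\frac{e^{\lambda(\theta-\theta_0)}\mathbb E\psi(\xi_\theta)}{\psi(x)}\Big|\le C\int_{\theta_0}^\theta|q-1|\le C.\tag{10}$$

The drift in (7) is at most $-|x|/4$, and $w'=w/\sqrt{1+x^2}$. Hence $\mathcal L_qw^l\le-\frac13w^l$ outside a fixed compact set, and $\mathcal L_qw^l\le-\frac13w^l+C\psi$ everywhere. Since $\lambda<\frac13$, (10) yields

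$$\mathbb Ew^l(\xi_\theta)\le e^{-(\theta-\theta_0)/3}w^l(x)+Ce^{-\lambda(\theta-\theta_0)}\psi(x).\tag{11}$$

As $\psi\le Cw^l$, this proves (8).

Next, for $L,\ell\ge1$,

$$\mathbb P(\xi_{\theta_0+s}\ge L)\ge c(L,\ell)>0\qquad\text{if }x\ge-L,\ 1\le s\le\ell.\tag{12}$$

To see this, put $\tilde B_s=B_{\theta_0+s}-B_{\theta_0}-Ms$. On the event $\sup_{s\le\ell}|\tilde B_s|\le1$, the function $u(s)=\xi_{\theta_0+s}-\tilde B_s$ satisfies $u'\ge M-1-|u|$. For $M=3L+5$ this forces $u\ge L+1$ on $[1,\ell]$.

For the closed loop, (10) gives $\mathbb E\psi(\xi_\theta)\ge ce^{-\lambda\theta}$. Since $\psi/w^2\to0$ at $\pm\infty$, (8) shows that $\mathbb P(|\xi_\theta|\le L_0)\ge ce^{-\lambda\theta}$ for some $L_0$. By (12), $\mathbb P(\xi_\theta\ge L)\ge ce^{-\lambda\theta}$ for $\theta\ge1$. Markov's inequality and (8) then provide $L'$. ∎

In particular, the closed loop satisfies

$$\mathbb P(S(t)>0)+\mathbb E(\xi(t)^+)^2\le\mathbb Ew^2(\xi(t))\le Cr^\nu,\qquad0\le t<T.\tag{13}$$

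### 2.3 Propagation of perturbations

**Lemma 4.** *Let $\xi,\eta$ solve (7) with the same $B$, starting from $x<x'$ at time $\theta_0$. Put $z_0=x'-x$ and $D=\eta^+-\xi^+$. The following estimates hold uniformly in $\theta_0$.*

1. *$\mathbb ED_\theta^2\le Cz_0^2\,w^2(x')\,e^{(\theta-\theta_0)/4}$.*
2. *If a measure $\mathfrak m$ on $[\theta_0,\infty)$ has mass at most one on each unit interval, then $\int\mathbb ED_\theta^2\,\mathfrak m(d\theta)\le Cz_0^{3/2}w^2(x')$.*
3. *If $0\le x<x'\le L$ and $\ell\ge3$, then*
$$\sum_{i\ge0}\ \inf_{i+2\le\theta-\theta_0\le i+\ell}\mathbb ED_\theta^2\ge c(L,\ell)\,z_0^{3/2}.$$

*Proof.* Shift time so that $\theta_0=0$. The distance $z=\eta-\xi$ satisfies $z'=z/2-qD$, with $0\le D\le z$. Thus $-z\le z'\le z/2$, and $z'<0$ when $\xi\ge0$.

**Step 1.** Put $\Psi(y)=\int_{-\infty}^y\chi$ and $F=z^{1/2}(\Psi(\eta)-\Psi(\xi))$. By Lemma 2, $(\mathcal L\Psi)'=\frac14\operatorname{sgn}(y)\chi$. Let $\bar s$ be the average of $\operatorname{sgn}$ over $[\xi,\eta]$, so that $z'/z=-\bar s/2+O(|q-1|)$. Itô's formula gives

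$$dF=\big(\mathcal Q+O(|q-1|)F\big)d\theta+z^{1/2}\big(\chi(\eta)-\chi(\xi)\big)dB,\tag{14}$$

where

$$\mathcal Q=\tfrac14z^{1/2}\int_\xi^\eta(\operatorname{sgn}y-\bar s)\big(\chi(y)-\chi(0)\big)dy.$$

The term $\mathcal Q$ vanishes unless $\xi<0<\eta$. In that case $\mathcal Q\le0$ if $z\le y_*$, and $|\mathcal Q|\le Cz^{5/2}$ if $z\le1$. Also $F_0\le Cz_0^{3/2}w^2(x')$.

**Step 2.** We prove 1 and 2. If $x'\ge0$ and $z_0\ge y_*$, both follow from $D\le w(\eta)$ and (8). Otherwise let $y_0=z_01_{\{x'\ge0\}}<y_*$, and for $y\in(y_0,y_*]$ define

$$\varsigma_y=\inf\{\theta:\ z_\theta\ge y,\ \eta_\theta\ge0\}>0.$$

At time $\varsigma_y$ we have $\xi\le0$, because $z$ decreases while $\xi>0$. By continuity, $z=y$ or $\eta=0$ at that time. Hence $0\le\eta\le1$ and $F\ge cy^{3/2}$ there. Before $\varsigma_y$ we have $\mathcal Q\le0$, so optional stopping in (14) gives

$$\mathbb P(\varsigma_y<\infty)\le CF_0\,y^{-3/2}.\tag{15}$$

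If $D_\theta\ge y$, then $\varsigma_y\le\theta$. Moreover, $w(\eta)\ge\max(1,D)$ wherever $D>0$. Therefore

$$D_\theta^2\le w^2(\eta_\theta)\Big(y_0^2+\int_{y_0}^{y_*}2y\,1_{\{\varsigma_y\le\theta\}}dy+1_{\{\varsigma_{y_*}\le\theta\}}\Big).$$

By the strong Markov property and (8),

$$\mathbb E\big[w^2(\eta_\theta);\varsigma_y\le\theta\big]\le C\,\mathbb E\big[e^{-\lambda(\theta-\varsigma_y)};\varsigma_y\le\theta\big].$$

Integration against $\mathfrak m$ and (15) give 2. For 1, note that $\varsigma_y\le\theta$ forces $y\le z_0e^{\theta/2}$. Thus $\mathbb ED_\theta^2\le Cy_0^2w^2(x')+CF_0(z_0e^{\theta/2})^{1/2}$.

**Step 3.** We prove 3. Decreasing $x'$ decreases $D$, so we may assume $z_0<1$. Put

$$p_i=\mathbb E\Big[\min(z_i,1)^2;\ \max_{[i,i+1]}\eta\ge-1\Big],\qquad\Sigma=\sum_{i\ge0}p_i.$$

Apply (12) at the first time in $[i,i+1]$ at which $\eta\ge-1$. Since $D\ge\min(z,1)$ when $\eta\ge1$, we get $p_i\le C\,\mathbb ED_\theta^2$ for $\theta\in[i+2,i+\ell]$. It remains to show that $z_0^{3/2}\le C\Sigma$.

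Let $\varsigma$ be the first time at which $z=1$. Before $\varsigma$ we have $F\le\Psi(\eta)\le Cw^2(\eta)$, and $\mathbb E\int_0^\varsigma|\mathcal Q|\,d\theta\le C\Sigma$. Stop (14) at $\min(\theta,\varsigma)$ and let $\theta\to\infty$, using (8):

$$cz_0^{3/2}\le F_0\le C\,\mathbb E[\Psi(\eta_\varsigma);\varsigma<\infty]+C\Sigma.$$

With $\omega(y)=y^-e^{-y^2/2}$ we have $\Psi(y)\le C(\omega(y)+1_{\{y\ge-1\}})$. The indicator contributes at most $C\Sigma$, by the definition of $p_i$.

On $y<0$ we have $\mathcal L\omega=-\omega$, and $(z^2)'=z^2$ while $\eta<0$. Let $\mathsf L$ be the local time of $\eta$ at zero. By the Itô–Tanaka formula, $z^2\omega(\eta)-\frac12\int z^2d\mathsf L$ is a local martingale starting from $0$. Fatou's lemma gives

$$\mathbb E[\omega(\eta_\varsigma);\varsigma<\infty]\le\tfrac12\mathbb E\int_0^\varsigma z^2d\mathsf L\le C\Sigma.$$

The last inequality holds because the local time gained in one unit of time after a visit to zero has bounded mean. ∎

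**Theorem 1.** *Under (A), the closed loop (4) has finite cost and $\int_0^T(1,X)\,dt<\delta$ almost surely. As $t\to T$,*

$$\mathbb P(\mu(t)>0)\asymp(T-t)^\nu,\qquad\mathbb E\mu(t)^2\asymp(T-t)^{\nu-3}.$$

*If $U'$ is the closed-loop control for the budget $\delta'$, then, as $\delta'\to\delta$,*

$$\Big(\mathbb E\int_0^T\|U-U'\|^2dt\Big)^{1/2}\asymp|\delta-\delta'|^{3/4}.$$

*Proof.* Since $\mu\asymp r^{-3/2}\xi^+$, the estimates for $\mu$ follow from (9) and (13). They give $\mathbb E\int_0^T\|\mu m\|^2dt\le C\int_0^Tr^{\nu-1}dr<\infty$, so the cost is finite.

We have $S(T)\le S(t)+\int_t^Tb\,dW$. With $\Phi$ the normal distribution function, it follows that

$$\mathbb P(S(T)\ge0)\le\mathbb E\Phi(\xi(t))\le C\,\mathbb Ew^2(\xi(t))\to0.$$

Finally, the change of variable in Lemma 1 shows that the squared distance between $U$ and $U'$ is comparable to $\int_0^Tav\kappa^{-2}\,\mathbb E|\xi^+-\xi'^+|^2dt$. Up to clock time $1$ we have $|\xi-\xi'|\asymp|\delta-\delta'|$ pathwise. Afterwards $av\kappa^{-2}dt\asymp d\theta$. Lemma 4(2) gives the upper bound. Lemma 4(3) with $\ell=3$, applied on the event $1\le\xi_1\le L'$, gives the lower bound. ∎

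## 3 Space-time discretization and error estimates

### 3.1 The fully discrete closed loop

Let $\mathbb V_h\subset H_0^1(\mathcal D)$ be the linear finite element space on a shape-regular triangulation. Denote its $L^2$ projection by $\Pi_h$ and the discrete counterpart of $A$ by $A_h$. We need only the standard estimates [14, Chapters 1–3]

$$\|(A^{-1}-A_h^{-1}\Pi_h)u\|\le Ch^2\|u\|,\qquad\|(e^{-tA}-e^{-tA_h}\Pi_h)u\|\le Ch^2\|Au\|.\tag{16}$$

Fix $\beta\ge1$ and $c_0>0$. From now on $N$ is sufficiently large, and

$$r_n:=T-t_n=T(1-n/N)^\beta,\qquad\tau_n=t_{n+1}-t_n,\qquad h^2\le c_0\tau_{N-1}.\tag{17}$$

The steps are nonincreasing, and $\epsilon_n:=\tau_n/r_n\asymp1/(N-n)$. With $R_n=(I+\tau_nA_h)^{-1}$ and $\Delta W_{n+1}=W_{t_{n+1}}-W_{t_n}$, the state scheme is

$$\hat X_{n+1}=R_n(X_n+\tau_nU_n),\qquad X_{n+1}=\hat X_{n+1}+R_n\Pi_h\sigma(t_n)\Delta W_{n+1},\qquad X_0=\Pi_hX_{\rm in}.$$

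As in [1], the state on $(t_n,t_{n+1})$ is taken to be $\hat X_{n+1}=\mathbb E_{t_n}X_{n+1}$.

**Algorithm 1.** For $n=0,\dots,N-1$, minimize over adapted $\mathbb V_h$-valued controls $(U_k)_{k\ge n}$ the cost

$$\frac12\sum_{k\ge n}\tau_k\mathbb E_{t_n}\big[\|\hat X_{k+1}-X_d(t_{k+1})\|^2+\alpha\|U_k\|^2\big]\quad\text{subject to}\quad\mathbb E_{t_n}\sum_{k=0}^{N-1}\tau_k(1,\hat X_{k+1})\le\delta.$$

Apply $U_n$ and observe $X_{n+1}$.

For $n=0$ and $\beta=1$, this subproblem is the discrete problem of [1]. Starting from $P_N=0$ and $m_N=\phi_N=0$, define

$$Q_n=R_n^2(P_{n+1}+\tau_nI),\qquad K_n=(I+\tau_nQ_n/\alpha)^{-1},\qquad P_n=K_nQ_n,$$

$$m_n=K_nR_n(m_{n+1}+\tau_n\Pi_h1),\qquad\phi_n=K_nR_n\big(\phi_{n+1}-\tau_n\Pi_hX_d(t_{n+1})\big).$$

These operators commute, $K_n=I-\tau_nP_n/\alpha$, and $\|P_n\|+\|m_n\|\le Cr_n$. Put

$$a_n=\frac{(K_n^{-1}m_n,m_n)}{\alpha},\qquad b_n=(R_nm_{n+1},\sigma(t_n)),\qquad\kappa_n=\sum_{k\ge n}\tau_ka_k,\qquad g_n=\frac{a_n}{\kappa_n},$$

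$$S_n=\sum_{k<n}\tau_k(1,\hat X_{k+1})+(m_n,X_n)-\frac1\alpha\sum_{k\ge n}\tau_k(K_k^{-1}m_k,\phi_k)-\delta.$$

**Lemma 5.** *Algorithm 1 produces*

$$U_n=-\alpha^{-1}(P_nX_n+\phi_n+\mu_nm_n),\quad\mu_n=S_n^+/\kappa_n,\quad S_{n+1}=S_n-\tau_ng_nS_n^++b_n\Delta W_{n+1}.\tag{18}$$

*Moreover, $\sum_k\tau_k(1,\hat X_{k+1})\le\delta$ almost surely.*

*Proof.* The $n$th subproblem is strictly convex. By summation by parts, as in [1, Theorem 2], its Lagrangian with an $\mathcal F_{t_n}$-measurable multiplier $\mu$ is stationary when

$$\alpha U_k+Y_k=0,\qquad Y_k=R_k\mathbb E_{t_k}\big[Y_{k+1}+\tau_k\Pi_h(X_{k+1}-X_d(t_{k+1})+\mu)\big],\qquad Y_N=0.$$

Substitution verifies that $Y_k=P_kX_k+\phi_k+\mu m_k$ solves this system, and that $S_{k+1}=S_k-\tau_ka_k\mu+b_k\Delta W_{k+1}$. The constraint becomes $\mathbb E_{t_n}S_N=S_n-\kappa_n\mu\le0$. Feasibility and complementarity hold for $\mu=S_n^+/\kappa_n$, which proves (18). Since $\tau_{N-1}g_{N-1}=1$ and $b_{N-1}=0$, we get $S_N\le0$. ∎

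The feedback giving $U_n$ does not involve $\sigma$. Hence the same closed loop results if each subproblem is posed over deterministic controls, the class used in the experiments of [1].

Let $\mathcal E_{n,k}=\prod_{j=k}^{n-1}K_jR_j$, and let $X_n^\circ$ be the discrete state with all multipliers set to zero. Then

$$X_n=X_n^\circ-\alpha^{-1}\sum_{k<n}\tau_k\mathcal E_{n,k+1}R_km_k\mu_k.\tag{19}$$

**Lemma 6.** *For $k<n\le N$ and $t\in[t_k,t_{k+1}]$,*

$$\|P(t_k)-P_k\Pi_h\|+\|m(t_k)-m_k\|+\|\phi(t_k)-\phi_k\|\le C\tau_k,$$

$$\|(\mathcal E(t_n,t)-\mathcal E_{n,k+1}R_k\Pi_h)u\|\le C\tau_k\|Au\|,$$

$$\max_{0\le j\le N}\|X^\circ(t_j)-X_j^\circ\|_2+|S(0)-S_0|\le C/N,$$

$$r_k^{-1}|b(t)-b_k|+r_k^{-2}|a(t)-a_k|+r_k^{-3}|\kappa(t)-\kappa_k|\le C\epsilon_k,\qquad\kappa_k\asymp r_k^3.$$

*Proof.* For $z\ge0$ we have $0\le(1+z)^{-1}-e^{-z}\le z(1-(1+z)^{-1})$. Telescoping gives $0\le\prod(1+z_j)^{-1}-e^{-\sum z_j}\le\max z_j$. Apply this spectrally to $A_h^{-1}\Pi_hAu$ and use (16) and (17):

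$$\Big\|\Big(e^{-i(t_n-t_k)A}-\prod_{j=k}^{n-1}R_j^i\Pi_h\Big)u\Big\|\le C\tau_k\|Au\|,\qquad i=1,2.\tag{20}$$

Each of $y=Pu$ with $\|u\|=1$, $y=m$ and $y=\phi$ solves

$$-y'+iAy=f:=f^0-Py/\alpha,\qquad y(T)=0.$$

Here $(i,f^0)$ is $(2,u)$, $(1,1)$ or $(1,-X_d)$, respectively, and $f$ is Lipschitz. The discrete counterpart satisfies $y_k=K_kR_k^i(y_{k+1}+\tau_k\Pi_hf^0(t_{k+1}))$.

First omit the feedback and take a source equal to a constant $f$ before $t_n$ and zero afterwards. The exact solution at $t_k$ is $(I-e^{-i(t_n-t_k)A})(iA)^{-1}f$. The discrete one is $(I-\prod_{j=k}^{n-1}R_j^i)(iA_h)^{-1}\Pi_hf$, exactly if $i=1$ and up to $\tau_k\|f\|/4$ if $i=2$. By (16) and (20), they differ by at most $C\tau_k\|f\|$.

The step function approximating a Lipschitz source is a sum of such sources with bounded total norm. Restoring the feedback through $K_j=I-\tau_jP_j/\alpha$, we obtain

$$\|y(t_k)-y_k\|\le C\tau_k+C\sum_{j\ge k}\tau_j\big(\|P(t_j)-P_j\Pi_h\|+\|y(t_{j+1})-y_{j+1}\|\big).$$

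Gronwall's inequality, used first for $P$, gives the first line.

By telescoping, $\exp(-\alpha^{-1}\int_{t_k}^{t_n}P)$ and $\prod_{j=k}^{n-1}(I-\tau_jP_j\Pi_h/\alpha)$ then differ by at most $C\tau_k$ in norm. Together with (20), this gives the second line. The third follows from the first two, Duhamel's formula and the Itô isometry.

The differences in the fourth line are bounded by inserting the first two lines into the definitions. For the lower bound on $\kappa_k$ it suffices to show $\|m_k\|\ge cr_k$. If $N-k$ exceeds a fixed number, this follows from the first line and $\|m\|\asymp r$. For each fixed value of $N-k$, we have $m_k/r_k\to1$ in $L^2(\mathcal D)$ as $N\to\infty$, since $K_jR_j\Pi_h\to I$ strongly. ∎

### 3.2 Error estimates for the closed loop

We split the mesh into blocks. Let $k_0=0$, let $k_1$ be the first index with $\theta(t_{k_1})\ge1$, and put $N-k_{j+1}=\lfloor(N-k_j)/2\rfloor$ for $j\ge1$ until $k_J=N-1$. Write $\hat r_j=r_{k_j}$ and $\hat\epsilon_j=\epsilon_{k_j}$.

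On the $j$th block $[t_{k_j},t_{k_{j+1}}]$ we have $r\asymp\hat r_j$, $\epsilon_n\asymp\hat\epsilon_j\asymp N^{-1}\hat r_j^{-1/\beta}$ and $\sum_n\epsilon_n\asymp1$. For $j\ge1$ its clock length is comparable to $1$, and $\hat r_{j+1}\le\hat r_j/2$. Hence, for $p,\gamma>0$,

$$\sum_{j=0}^J\hat\epsilon_j^{\,p}\,\hat r_j^{\,\gamma}\le CN^{-\min(p,\beta\gamma)},\tag{21}$$

with an extra factor $\log N$ if $p=\beta\gamma$.

Put $\zeta_n=S_n/\sqrt{v(t_n)}$ and $S^{(0)}=S$. For $j\ge1$, let $S^{(j)}$ solve the scalar equation in (4) from the value $S_{k_j}$ at time $t_{k_j}$. Write $\xi^{(j)}=S^{(j)}/\sqrt v$.

**Lemma 7.** *For $0\le j<J$, $k_j\le n\le k_{j+1}$ and $p\in\{\frac32,2\}$,*

$$\mathbb E\Big[|\xi^{(j)}(t_n)-\zeta_n|^p\,w^2\big(\max(\xi^{(j)}(t_n),\zeta_n)\big)\Big]\le C\hat\epsilon_j^{\,p}\,\hat r_j^{\,\nu}.$$

*Proof.* **Step 1.** Put $k=k_j$. Let $\Xi$ denote random variables, changing from line to line, all of whose conditional moments given $\mathcal F_{t_k}$ are bounded by constants.

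The drifts in (4) and (18) are nonpositive. So on the block, $S^{(j)}(t)$ and $S_n$ are at most $S_k+\hat r_j^{3/2}\Xi$. The weight satisfies $w(sx)\le sw(x)$ for $s\ge1$, and $w(x+y)\le C(1+|y|)^2w(x)$. Therefore

$$w(\xi^{(j)}(t))+w(\zeta_n)\le\Xi\,w(\zeta_k).\tag{22}$$

Let $Z=(S^{(j)})^+$. On the block, Tanaka's formula gives $dZ=dM+d\Lambda$, where $M=\int_{t_k}^{\cdot}1_{\{Z>0\}}b\,dW$ and $\Lambda+\int gZ\,dt$ is increasing. Hence the total variation of $\Lambda$ satisfies

$$|\Lambda|_{\rm TV}\le Z(t_{k_{j+1}})+|M(t_{k_{j+1}})|+2\int_{t_k}^{t_{k_{j+1}}}gZ\,dt.\tag{23}$$

The right side is at most $\hat r_j^{3/2}(1+\zeta_k^+)\Xi$. Integration by parts gives

$$\int_{t_n}^{t_{n+1}}\big(Z(t)-Z(t_n)\big)dt=\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,dZ(t).\tag{24}$$

Thus $e_n=S^{(j)}(t_n)-S_n$ satisfies $e_{n+1}=e_n-\tau_ng_n(Z(t_n)-S_n^+)+\varrho_n$, with

$$\varrho_n=\int_{t_n}^{t_{n+1}}\big[(g_n-g)Z\,dt-g_n(t_{n+1}-t)\,dZ+(b-b_n)\,dW\big].$$

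By Lemma 6, $\hat r_j|g-g_n|+\tau_ng_n+\hat r_j^{-1}|b-b_n|\le C\hat\epsilon_j$. By (23) and the Burkholder–Davis–Gundy inequality, all partial sums of $\varrho_n$ on the block are bounded by $\hat\epsilon_j\hat r_j^{3/2}(1+\zeta_k^+)\Xi$. The initial error is zero for $j\ge1$ and $O(1/N)$ for $j=0$. Gronwall's inequality gives

$$|\xi^{(j)}(t_n)-\zeta_n|\le\hat\epsilon_j(1+\zeta_k^+)\,\Xi.\tag{25}$$

Since $(1+x^+)^pw^2\le w^2+w^4$, it remains to prove $\mathbb Ew^l(\zeta_{k_j})\le C\hat r_j^\nu$ for $l=2,4$.

**Step 2.** For $f=\psi$ or $f=w^l$, we have $|f'|\le C\min(w^l,w^{l-1})$. This minimum is increasing and is at most $w^l/(1+x^+)$. So (22) and (25) give

$$\mathbb E|f(\xi^{(j)}(t_n))-f(\zeta_n)|\le C\hat\epsilon_j\,\mathbb Ew^l(\zeta_{k_j}).$$

For $j\ge1$ put $\theta_j=\theta(t_{k_j})$, $u_j=e^{\lambda\theta_j}\mathbb E\psi(\zeta_{k_j})$ and $\bar u_j=e^{\lambda\theta_j}\mathbb Ew^l(\zeta_{k_j})$. Applying (10) and (11) to $\xi^{(j)}$, we find constants $\vartheta<1$ and $C_1$ such that

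$$u_{j+1}\le\gamma_ju_j+C\hat\epsilon_j\bar u_j,\qquad\bar u_{j+1}\le(\vartheta+C\hat\epsilon_j)\bar u_j+C_1u_j,$$

where $\gamma_j=\exp(C\int_{\theta_j}^{\theta_{j+1}}|q-1|)$. Therefore $\max(u_j,(1-\vartheta)\bar u_j/C_1)$ grows by at most the factor $\gamma_j+C\hat\epsilon_j$ at step $j$. The product of these factors is bounded, and so is the value at $j=1$, by (22). Hence $\bar u_j\le C$. ∎

We measure errors at the nodes:

$$\mathrm{err}_U=\Big(\sum_{n<N}\tau_n\|U(t_n)-U_n\|_2^2\Big)^{1/2},\qquad\mathrm{err}_X=\max_{n\le N}\|X(t_n)-X_n\|_2.\tag{26}$$

**Theorem 2.** *Assume (A) and (17). For large $N$, the errors of Algorithm 1 with respect to the closed loop (4) satisfy*

$$\mathrm{err}_U\le CN^{-\min(\beta\nu/2,\ 3/4)},\qquad\mathrm{err}_X\le CN^{-\min(\beta(1+\nu)/2,\ 1)}.$$

*Each bound carries an extra factor $\log N$ when the two entries of its minimum coincide. On the uniform mesh with step $\tau$, also*

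$$\|\mu(t_n)-\mu_n\|_2\le C\tau\,(T-t_n)^{(\nu-5)/2},\qquad n<N.$$

*Proof.* **Step 1. The multiplier.** Put $d_n=\xi(t_n)^+-\zeta_n^+$, and let $i$ be the largest index with $k_i\le n$. Then

$$d_n=\sum_{j=1}^i\big(\xi^{(j-1)}(t_n)^+-\xi^{(j)}(t_n)^+\big)+\big(\xi^{(i)}(t_n)^+-\zeta_n^+\big).$$

Lemma 7 bounds the last term, which vanishes if $i=J$. After $t_{k_j}$, the processes $\xi^{(j-1)}$ and $\xi^{(j)}$ both solve (7), and Lemma 7 bounds their weighted distance at that time.

Apply Lemma 4 conditionally on $\mathcal F_{t_{k_j}}$, with $\mathfrak m$ a constant multiple of the measure that gives mass $\epsilon_n$ to $\theta(t_n)$. Parts 1 and 2 and Minkowski's inequality give

$$\|d_n\|_2\le C\sum_{j\le i}\hat\epsilon_j\hat r_j^{\nu/2}\Big(\frac{\hat r_j}{r_n}\Big)^{3/8},\qquad\Big(\sum_{n<N}\epsilon_n\|d_n\|_2^2\Big)^{1/2}\le C\sum_j\hat\epsilon_j^{3/4}\hat r_j^{\nu/2}.\tag{27}$$

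By Lemma 6 and (13),

$$\|\mu(t_n)-\mu_n\|_2\le Cr_n^{-3/2}\big(\|d_n\|_2+\epsilon_nr_n^{\nu/2}\big).\tag{28}$$

For $\beta=1$ we have $\hat\epsilon_j=\tau/\hat r_j$. Since $\nu/2+3/8<1$, the first sum in (27) is at most $C\tau r_n^{\nu/2-1}$. This proves the multiplier estimate.

**Step 2. The state.** Subtract (19) from (5). By Lemma 6, the unconstrained parts differ by $O(1/N)$. On the last mesh interval, each of the two multiplier terms is at most $C\hat r_J^{(1+\nu)/2}$ in $\|\cdot\|_2$, by (13) and Step 2 of Lemma 7.

For $k<n$ and $k\le N-2$, put $f_k=\mathcal E_{n,k+1}R_km_k/\kappa_k$, so that $\|f_k\|\le Cr_k^{-2}$. Up to the factor $-1/\alpha$, the $k$th interval contributes

$$\int_{t_k}^{t_{k+1}}\Big(\frac{\mathcal E(t_n,s)m(s)}{\kappa(s)}-f_k\Big)S(s)^+ds+f_k\int_{t_k}^{t_{k+1}}\big(S(s)^+-S(t_k)^+\big)ds+\tau_kf_k\sqrt{v(t_k)}\,d_k.$$

The bracket in the first term has norm at most $C\epsilon_kr_k^{-2}$. By (13), these terms sum over block $j$ to at most $C\hat\epsilon_j\hat r_j^{(1+\nu)/2}$ in $\|\cdot\|_2$.

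For the second terms, use (23) and (24) with $Z=S^+$. By (13), both $M$ and $|\Lambda|_{\rm TV}$ have norm at most $C\hat r_j^{(3+\nu)/2}$. The Itô isometry gives the same bound $C\hat\epsilon_j\hat r_j^{(1+\nu)/2}$.

By (27), the third terms sum to at most

$$C\sum_k\epsilon_kr_k^{1/2}\|d_k\|_2\le C\sum_j\hat\epsilon_j\hat r_j^{\nu/2+3/8}\sum_{i\ge j}\hat r_i^{1/8}\le C\sum_j\hat\epsilon_j\hat r_j^{(1+\nu)/2}.$$

Now (21) proves the state estimate.

**Step 3. The control.** By (4), (18), (28) and Lemma 6,

$$\|U(t_n)-U_n\|_2\le C(N^{-1}+\mathrm{err}_X)+Cr_n^{-1/2}\big(\|d_n\|_2+\epsilon_nr_n^{\nu/2}\big).$$

Square, multiply by $\tau_n=\epsilon_nr_n$ and sum. The second estimate in (27) and (21) finish the proof. ∎

## 4 Optimality of the orders

The orders of Theorem 2 cannot be improved by changing the scheme.

**Theorem 3.** *Assume (A) and take the time mesh in (17). Let $U_n,X_n$ be arbitrary $L^2(\mathcal D)$-valued measurable functions of $W_{t_1},\dots,W_{t_N}$. For large $N$, their errors (26) satisfy*

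$$\mathrm{err}_U\ge cN^{-\min(\beta\nu/2,\ 3/4)},\qquad\mathrm{err}_X\ge cN^{-\min(\beta(1+\nu)/2,\ 1)}.$$

*Moreover, $\|U(t_{N-1})-U_{N-1}\|_2\ge cN^{\beta(1-\nu)/2}$, so the largest nodal control error diverges.*

*Proof.* **Step 1. A coupling.** Take a block $[s_0,s_1]=[t_{k_j},t_{k_{j+1}}]$ with $j_0\le j<J$, where $j_0$ is a large constant. Obtain $\tilde W$ from $W$ by reflecting the Brownian bridge on each mesh interval of this block. Then $\tilde W$ is a Brownian motion with the same nodal values, and it equals $W$ outside the block. Marking its closed loop by a tilde, we have

$$\|U(t_n)-\tilde U(t_n)\|_2\le2\|U(t_n)-U_n\|_2,\qquad\|X(t_n)-\tilde X(t_n)\|_2\le2\|X(t_n)-X_n\|_2.\tag{29}$$

For a deterministic Lipschitz function $f$, let $\bar f$ be its average on each mesh interval. Then $I(f):=\int f\,dW-\int f\,d\tilde W=2\int_{s_0}^{s_1}(f-\bar f)\,dW$ is Gaussian. On a mesh interval over which $f$ changes by $e$,

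$$\operatorname{Lip}(f)\int(f-\bar f)^2\ge\Big|\int(f-\bar f)^2f'\Big|\ge\frac{|e|^3}{12}.$$

The block has at most $C/\hat\epsilon_j$ intervals, so Hölder's inequality gives

$$\|I(f)\|_2^2\ge c\,\hat\epsilon_j^2\,|f(s_1)-f(s_0)|^3/\operatorname{Lip}(f).\tag{30}$$

While $S>0$, (4) reduces to $d\mu=f_0\,dW$ with $f_0=b/\kappa$. Suppose that $S$ and $\tilde S$ both stay positive on the block. Then (5) and the stochastic Fubini theorem give

$$\mu(s_1)-\tilde\mu(s_1)=I(f_0),\qquad(1,X(s_1)-\tilde X(s_1))=I(f_1),$$

where

$$f_1(s)=(1,\mathcal E(s_1,s)\sigma(s))-\frac{f_0(s)}\alpha\int_s^{s_1}(1,\mathcal E(s_1,t)m(t))\,dt.$$

By (6), uniformly on the block as $\hat r_j\to0$,

$$f_0(s)=\frac{3\alpha\bar\sigma+o(1)}{|\mathcal D|(T-s)^2},\qquad f_1(s)=\frac{\bar\sigma}2\Big(\frac{3(T-s_1)^2}{(T-s)^2}-1\Big)+o(1).$$

Also $\operatorname{Lip}(f_0)\le C\hat r_j^{-3}$, $\operatorname{Lip}(f_1)\le C\hat r_j^{-1}$ and $T-s_1\le(T-s_0)/2$. For $j_0$ large, (30) therefore yields

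$$\|I(f_0)\|_2\ge c\hat\epsilon_j\hat r_j^{-3/2},\qquad\|I(f_1)\|_2\ge c\hat\epsilon_j\hat r_j^{1/2}.$$

Consider the event on which $|I(f_i)|\ge\|I(f_i)\|_2/10$ for $i=0,1$, and on which $\int_{s_0}^tf_0\,dW$ and $\int_{s_0}^tf_0\,d\tilde W$ are bounded in modulus by $C_2\hat r_j^{-3/2}$ throughout the block. It is independent of $\mathcal F_{s_0}$ and has probability at least $\frac12$ if $C_2$ is large.

Intersect it with $\{L\le\xi(s_0)\le L'\}$, where $L$ is so large that $\mu(s_0)>C_2\hat r_j^{-3/2}$. On the intersection both multipliers stay positive. By (9), it has probability at least $c\hat r_j^\nu$, and on it

$$0<\xi(s_1),\tilde\xi(s_1)\le C,\qquad|\xi(s_1)-\tilde\xi(s_1)|\ge c\hat\epsilon_j,\qquad\|X(s_1)-\tilde X(s_1)\|\ge c\hat\epsilon_j\hat r_j^{1/2}.\tag{31}$$

**Step 2. The state and the last control.** By (29) and (31), $\mathrm{err}_X\ge c\hat\epsilon_j\hat r_j^{(1+\nu)/2}$. The choices $j=j_0$ and $j=J-1$ prove the state bound. Next,

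$$U-\tilde U=-\alpha^{-1}\big(P(X-\tilde X)+(\mu-\tilde\mu)m\big).\tag{32}$$

For $j=J-1$, (31) gives $\|U(t_{N-1})-\tilde U(t_{N-1})\|_2\ge cr_{N-1}^{(\nu-1)/2}-C$. This proves the last assertion. Since $\tau_{N-1}=r_{N-1}=TN^{-\beta}$, it also gives $\mathrm{err}_U\ge cN^{-\beta\nu/2}$.

**Step 3. The order $3/4$.** It remains to treat $\beta\nu>\frac32$. Take $j=j_0$ and put $D=|\xi^+-\tilde\xi^+|$. Lemma 4(3), applied conditionally on $\mathcal F_{s_1}$ on the event (31), gives

$$\sum_{i\ge0}\ \inf_{i+2\le\theta-\theta(s_1)\le i+\ell}\mathbb ED_\theta^2\ge cN^{-3/2}.$$

Choose $\ell$ so large that every window ending before $\theta(t_{N-1})$ contains a whole block. By (13), the other windows contribute at most $Cr_{N-1}^\nu=o(N^{-3/2})$. Hence

$$\sum_{n<N}\tau_n\|(\mu(t_n)-\tilde\mu(t_n))m(t_n)\|_2^2\asymp\sum_{n<N}\epsilon_n\mathbb ED(t_n)^2\ge cN^{-3/2}.$$

Here $\beta(1+\nu)>2$. Applying (29) to the states of Algorithm 1 and using Theorem 2 gives $\max_n\|X(t_n)-\tilde X(t_n)\|_2\le C/N$. The first term in (32) is therefore negligible, and (29) yields $\mathrm{err}_U\ge cN^{-3/4}$. ∎

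## 5 Conclusion

Under (A), re-solving turns the expected integral constraint into one that holds on almost every path, for both the continuous and the discrete closed loop. It also lowers the order of convergence. On uniform meshes with $h^2\lesssim\tau$, the nodal orders are exactly $\nu/2$ for the control and $(1+\nu)/2$ for the state. Sufficient grading as in (17) restores order one for the state, but the control order stops at $3/4$. These results concern the closed loop and do not conflict with the estimates of [1] for the problem solved once.

The case $(1,\sigma(T))=0$ and the case of random data are not treated. No numerical experiments are reported. The decimal values quoted come from solving (3), and no proof depends on them.

## References

[1] Q. Wang, W. Shen, W. Liu, Optimal error estimates of the stochastic parabolic optimal control problem with integral state constraint, arXiv:2412.18173.

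[2] A. Prohl, Y. Wang, Strong rates of convergence for space-time discretization of the backward stochastic heat equation, and of a linear-quadratic control problem for the stochastic heat equation, arXiv:2012.10117.

[3] P. Carpentier, J.-P. Chancelier, G. Cohen, M. De Lara, P. Girardeau, Dynamic consistency for stochastic optimal control problems, arXiv:1005.3605.

[4] J. L. Pedersen, G. Peskir, Optimal mean-variance portfolio selection, Math. Financ. Econ. 11 (2017).

[5] L. Chen, X. Y. Zhou, Naïve Markowitz policies, arXiv:2212.07516.

[6] S. Jasin, Reoptimization and self-adjusting price control for network revenue management, Oper. Res. 62 (2014).

[7] Y. Wang, H. Wang, Constant regret re-solving heuristics for price-based revenue management, arXiv:2009.02861.

[8] T. Kruse, J. Ackermann, A. Popier, Time discretization of BSDEs with singular terminal condition using asymptotic expansion, arXiv:2603.01838.

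[9] L. Breiman, First exit times from a square root boundary, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 2 (1967).

[10] P. H. Baxendale, D. W. Stroock, Large deviations and stochastic flows of diffeomorphisms, Probab. Theory Related Fields 80 (1988).

[11] E. Gobet, A. Makhlouf, $L_2$-time regularity of BSDEs with irregular terminal functions, Stochastic Process. Appl. 120 (2010).

[12] J. M. C. Clark, R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, Lecture Notes in Control and Inform. Sci. 25, Springer, 1980.

[13] T. Müller-Gronbach, L. Yaroslavtseva, Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise, Ann. Appl. Probab. 33 (2023).

[14] V. Thomée, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.
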